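\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A short proof of the adaptivity gap for Pauli shadow tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Gong, and Zhang showed that estimating all Pauli observables of an $n$-qubit state from two-copy measurements takes $\Omega(2^{n/2})$ copies if the measurements are fixed in advance, but only $O(n)$ if they are chosen adaptively.

This note gives a simpler, self-contained proof. The lower bound follows from a telescoping sum and the fact that $\|H\|^2\le\tr(H^2)$ for a Hermitian matrix $H$. For the upper bound, we give the known protocol an output rule whose error can be bounded in one line.
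\end{abstract}

\section{Introduction}

A learner who can hold only two copies of a quantum state at a time must measure its data in many small batches. It can fix all of these measurements beforehand, or it can let earlier outcomes guide later measurements. Chen, Gong, and Zhang~\cite{CGZ} showed that the second option can save exponentially many copies. Their lower bound passes through a hypothesis testing problem, a reduction to rank-one measurements, and a second-moment calculation on four registers. This suggests a question:
\begin{center}
{\em Can the cost of nonadaptivity be read off directly from the orthogonality of the Pauli matrices?}
\end{center}
We show that it can. The task in question is the following, where $\cP_n=\{I,X,Y,Z\}^{\otimes n}$.

\begin{problem}[Pauli shadow tomography]\label{prob:pauli}
From copies of an unknown $n$-qubit state $\sigma$, produce real numbers $(y_P)_{P\in\cP_n}$ whose \emph{error} $\max_P|y_P-\tr(P\sigma)|$ meets a prescribed bound. For every $\sigma$, the bound must hold with probability at least $2/3$.
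\end{problem}

Single-copy protocols for this problem need exponentially many copies, adaptive or not~\cite{HKP21,CCHL}. Huang, Kueng, and Preskill~\cite{HKP21} observed that Bell measurements on $O(n/\epsilon^4)$ pairs determine every $|\tr(P\sigma)|$ to within $\epsilon$. Chen, Gong, and Ye~\cite{CGY} and King, Gosset, Kothari, and Babbush~\cite{KGKB} recovered the signs as well, in a second stage that depends on the first. The lower bound of~\cite{CGZ} says that this dependence cannot be removed. We state their theorem with an explicit constant.

\begin{theorem}[\cite{CGZ}, with the upper bound from~\cite{CGY,KGKB}]\label{thm:main}
A nonadaptive two-copy protocol that solves Problem~\ref{prob:pauli} with error less than $1$ makes at least $2^{n/2}/14$ measurements, and so consumes $\Omega(2^{n/2})$ copies. In contrast, for every $\epsilon\in(0,1)$, an adaptive two-copy protocol achieves error at most $\epsilon$ with $O(n/\epsilon^4)$ copies.
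\end{theorem}

\noindent Later work gives adaptivity gaps for other tasks, including tomography of structured states with product Pauli measurements~\cite{GQZGW} and estimation of certain polynomially long lists of Pauli strings~\cite{Li}. For Theorem~\ref{thm:main} itself, the original proof is the simplest earlier one that we know.

Our lower bound keeps the hard states $(I\pm P)/2^n$ of~\cite{CGZ} and the cancellation~\eqref{eq:cancel} on which their calculation rests. Like theirs, it treats one measurement at a time, here through a standard hybrid argument. What changes is that we never pass to a distance between distributions. We follow the protocol's own probability of reporting a positive value. This is linear in the input of each measurement, so the sum over $P$ moves inside a trace, and all that remains is to bound the norm of a matrix $\sum_Pc_PP$ with $|c_P|\le1$.

That bound is the single line~\eqref{eq:norm}, a dual form of the second-moment estimate in~\cite{CGZ}. With it we have no need for the rank-one reduction, Le Cam's lemma, the Cauchy--Schwarz and Jensen steps, or the SWAP identity and the four-register calculation. Norms of such sums are a familiar tool in the study of joint measurability; see e.g.~\cite{MCO,MFP}.

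The upper bound is quoted without proof in~\cite{CGZ}, and we prove it in Section~\ref{sec:upper}. The measurements and the reference state are those of~\cite{CGY,KGKB}. Our only change is to the output rule, which involves no threshold between large and small expectation values and no division.

\section{Proof of the main result}

\subsection{Preliminaries}

Let $d=2^n$, and let $m=d^2-1$ be the number of Pauli strings other than $I$. Pauli strings are Hermitian, square to $I$, pairwise commute or anticommute, and satisfy $\tr(PQ)=0$ for $P\ne Q$. Hence if $H=\sum_{P\ne I}c_PP$ with all $c_P\in[-1,1]$, its operator norm satisfies
\begin{equation}\label{eq:norm}
\|H\|^2\le\tr(H^2)=d\sum_{P\neq I}c_P^2\le dm.
\end{equation}

A two-copy measurement is a family $\{F_s\}_s$ of positive semidefinite $d^2\times d^2$ matrices that sum to the identity, so that $\sum_s\tr F_s=d^2$. On input $\rho$ it returns $s$ with probability $\tr(F_s\rho)$. (For continuous outcomes, read the sums as integrals.) A \emph{nonadaptive} protocol selects $T$ such measurements in advance, possibly using a random seed. It applies each to a fresh pair $\sigma^{\otimes2}$ and computes its estimates from the outcomes and the seed. An \emph{adaptive} protocol may select each measurement after seeing the earlier outcomes.

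\subsection{Proof of the nonadaptive lower bound}\label{sec:lower}

For $P\ne I$, the states $\sigma_P^\pm=(I\pm P)/d$ satisfy $\tr(P\sigma_P^\pm)=\pm1$ and
\begin{equation}\label{eq:cancel}
(\sigma_P^+)^{\otimes2}-(\sigma_P^-)^{\otimes2}=\frac{2}{d^2}\,(P\otimes I+I\otimes P).
\end{equation}
Let $q_t(P)$ be the probability that the protocol reports $y_P>0$ when its first $t$ measurements are given $(\sigma_P^+)^{\otimes2}$ and the rest are given $(\sigma_P^-)^{\otimes2}$. An estimate of $\pm1$ with error less than $1$ has the correct sign, so $q_T(P)-q_0(P)\ge 2/3-1/3=1/3$.

Fix $t$ and the seed, and let $\{F_s\}_s$ be the $t$-th measurement. The experiments defining $q_t(P)$ and $q_{t-1}(P)$ differ only in the input to this measurement. By nonadaptivity, the other $T-1$ outcomes are independent of the $t$-th and have the same law in both experiments. Let $c_{s,P}\in[0,1]$ be the probability, over those other outcomes, that $y_P>0$ when the $t$-th outcome is set to $s$. By~\eqref{eq:cancel},
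\[
q_t(P)-q_{t-1}(P)=\frac{2}{d^2}\sum_s c_{s,P}\tr\bigl[F_s(P\otimes I+I\otimes P)\bigr].
\]
Sum over $P$, and apply~\eqref{eq:norm} to $H_s=\sum_{P\ne I}c_{s,P}P$:
\begin{equation}\label{eq:step}
\sum_{P\ne I}\bigl(q_t(P)-q_{t-1}(P)\bigr)
=\frac{2}{d^2}\sum_s\tr\bigl[F_s(H_s\otimes I+I\otimes H_s)\bigr]
\le\frac{4}{d^2}\sum_s\|H_s\|\tr F_s
\le4\sqrt{dm}.
\end{equation}
Averaging over the seed and summing over $t=1,\dots,T$ gives $m/3\le4T\sqrt{dm}$. Since $m\ge3d^2/4$, we conclude that $T\ge\frac1{12}\sqrt{m/d}\ge2^{n/2}/14$. \qed

\subsection{Proof of the adaptive upper bound}\label{sec:upper}

Write $\rho_P=\tr(P\rho)$ for any state $\rho$, and let $\eta=\epsilon^2/6$. The observables $P\otimes P$ all commute, so they can be measured at once; this is the Bell measurement. On $\sigma\otimes\tau$ it yields, for each $P$, a $\pm1$ variable with mean $\sigma_P\tau_P$. Take the average of $N=\lceil2\eta^{-2}\ln(12\cdot4^n)\rceil$ repetitions. By Hoeffding's inequality and a union bound, every average is within $\eta$ of its mean, except with probability at most $2\cdot4^ne^{-N\eta^2/2}\le1/6$. The protocol does this twice.
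\begin{enumerate}
\item Measure $\sigma\otimes\sigma$ to get estimates $a_P$ of $\sigma_P^2$. Choose any state $\tau$ with $|\tau_P^2-a_P|\le\eta$ for all $P$, and abort if there is none.
\item Prepare copies of $\tau$ and measure $\sigma\otimes\tau$ to get estimates $b_P$ of $\sigma_P\tau_P$. Report $y_P=\sgn(b_P)\,\tau_P$, where $\sgn(0)=1$.
\end{enumerate}
Since $\tau$ is a known ancilla, the protocol uses $3N=O(n/\epsilon^4)$ copies of $\sigma$, at most two at a time.

If the $a_P$ are accurate to within $\eta$, then $\sigma$ itself is a candidate for $\tau$, so the protocol does not abort. Thus with probability at least $2/3$ both steps are completed with accuracy $\eta$. In that event, $x=\sigma_P$ and $y=y_P$ satisfy $|x^2-y^2|\le2\eta$ and $xy\ge|b_P|-\eta\ge-\eta$. Therefore
\[
(x-y)^2=(|x|-|y|)^2+2(|xy|-xy)\le|x^2-y^2|+4\eta\le6\eta=\epsilon^2 .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

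\section{Discussion}

The proof shows where adaptivity matters. In~\eqref{eq:step}, the sum over $P$ enters the trace because the same $F_s$ serve for every $P$. An adaptive protocol can first identify $P$ through the term $P\otimes P$, which cancels in~\eqref{eq:cancel}, and then select a measurement suited to it.

The argument also extends to measurements on $k$ copies. The difference $(\sigma_P^+)^{\otimes k}-(\sigma_P^-)^{\otimes k}$ is $2/d^k$ times a sum of $2^{k-1}$ terms, each of which places $P$ on an odd number $j$ of registers. Let $\Phi_j$ be the linear map with $\Phi_j(P)=P^{\otimes j}$ for $P\in\cP_n$. A product of Pauli strings is a Pauli string times a fourth root of unity, so $\Phi_j$ preserves products if $j\equiv1\pmod4$ and reverses them if $j\equiv3\pmod 4$. Either way, the Hermitian matrix $\Phi_j(H_s)$ satisfies the minimal polynomial of $H_s$, and so $\|\Phi_j(H_s)\|\le\|H_s\|$. The right side of~\eqref{eq:step} becomes $2^k\sqrt{dm}$, and a nonadaptive protocol needs $\Omega(2^{n/2-k})$ measurements. Is the exponential loss in $k$ necessary?

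Finally, the exponent $n/2$ in Theorem~\ref{thm:main} is not optimal. Appendix~\ref{app:sharp} raises it to $n$ by a separate and somewhat longer argument, on which nothing above depends.

\appendix
\section{The optimal exponent}\label{app:sharp}

At constant error, classical shadows~\cite{HKP20} solve Problem~\ref{prob:pauli} nonadaptively with $O(n2^n)$ copies. The following bound, which we have not seen elsewhere, is therefore tight up to a factor $O(n)$.

\begin{proposition}
A nonadaptive two-copy protocol that solves Problem~\ref{prob:pauli} with error less than $1$ makes $\Omega(2^n)$ measurements.
\end{proposition}

\begin{proof}
Fix a unit vector $\psi$ on two copies. For $P\neq I$, let $\Pi_\pm=(I\pm P)/2$ and
\[
h_P=\bigl|\,\|\Pi_+^{\otimes2}\psi\|-\|\Pi_-^{\otimes2}\psi\|\,\bigr|.
\]
We first show that $\sum_{P\ne I}h_P^2\le17d$.

Let $\rho_1,\rho_2$ be the marginals of $\psi$, let $\lambda$ be their common largest eigenvalue, and let $v$ be a unit eigenvector of $\rho_2$ for $\lambda$. Put $K=P\otimes I+I\otimes P=2(\Pi_+^{\otimes2}-\Pi_-^{\otimes2})$ and $u_P=\|K\psi\|$. With $\alpha_\pm=\|\Pi_\pm^{\otimes2}\psi\|$ we have $u_P=2(\alpha_+^2+\alpha_-^2)^{1/2}$, so
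\[
h_P\le u_P/2
\qquad\text{and}\qquad
h_Pu_P\le2|\alpha_+^2-\alpha_-^2|=\bigl|\tr[P(\rho_1+\rho_2)]\bigr|.
\]
The contraction $I\otimes\langle v|$ sends $(P\otimes I)\psi$ to a vector of norm $\sqrt\lambda$, and $(I\otimes P)\psi$ to a vector of norm $e_P=\langle v|P\rho_2P|v\rangle^{1/2}$. Hence $\sqrt\lambda\le u_P+e_P$, and so either $u_P\le e_P$ or $u_P\ge\sqrt\lambda/2$. We use the first bound on $h_P$ in the first case and the second bound in the second. The standard identities $\sum_{P\in\cP_n}P\rho_2P=dI$ and $\sum_{P\in\cP_n}(\tr PA)^2=d\tr(A^2)$, for Hermitian $A$, then give
\[
\sum_{P\ne I}h_P^2\le\frac14\sum_{P\ne I}e_P^2+\frac4\lambda\sum_{P\ne I}\bigl(\tr[P(\rho_1+\rho_2)]\bigr)^2
\le\frac d4+\frac{4d}{\lambda}\tr\bigl[(\rho_1+\rho_2)^2\bigr]\le17d,
\]
since $\rho_1+\rho_2$ has trace $2$ and norm at most $2\lambda$.

Now refine each measurement of the protocol to the form $\{w_s|\psi_s\rangle\langle\psi_s|\}_s$ by spectral decomposition, so that $\sum_sw_s=d^2$. Let $p^\pm$ be the outcome distributions of the $t$-th measurement on $(\sigma_P^\pm)^{\otimes2}=4\Pi_\pm^{\otimes2}/d^2$, and let
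\[
D_t(P)=\sum_s\Bigl(\sqrt{p^+(s)}-\sqrt{p^-(s)}\Bigr)^2
\]
be their squared Hellinger distance. The bound above, applied to each $\psi_s$, gives $\sum_{P\ne I}D_t(P)\le68d$.

Squared Hellinger distance is subadditive over independent outcomes and is at least the square of the total variation distance. The event $y_P>0$ distinguishes $\sigma_P^+$ from $\sigma_P^-$ with advantage at least $1/3$, so $1/9\le\mathbb{E}\sum_tD_t(P)$, where the expectation is over the seed. Summing over $P\ne I$ gives $m/9\le68dT$, that is, $T=\Omega(2^n)$.
\end{proof}

\end{document}
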